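# IEM-$n$: The Exact Convergence Exponent of High-Order Momentum in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order momentum builds iterates from third and higher entrywise powers of gradients. It was proposed as a way to improve convergence exponents, and the best order was left open. We determine the exponent of every order. A first-order method has *order $n$* if its iterates lie in the span of entrywise products of at most $n$ past gradients. Order one corresponds to the usual linear span. For odd $n$ and convex functions with an $\ell_1$-bounded minimizer, the dimension-free minimax error of order $n$ is $\Theta_n(T^{-n/(n+1)})$ under Euclidean Lipschitz continuity, and $\Theta_n(T^{-(3n+1)/(n+1)})$ under Euclidean smoothness. An even order is no better than the odd order below it. Third powers therefore improve $T^{-1/2}$ to $T^{-3/4}$ and Nesterov's $T^{-2}$ to $T^{-5/2}$, while the rate $T^{-5/6}$ first becomes possible at order five. For an $\ell_p$-bounded minimizer with $1<p\le2$, the optimal order is the least odd integer $n\ge 1/(p-1)$. The upper bounds come from a deterministic cutting-plane method whose centers are exactly polynomials in a first and a second momentum.

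## 1 Introduction

Classical momentum combines past gradients linearly. The heavy ball method, Nesterov's method, conjugate gradients and Euclidean bundle methods all stay in the span of the gradients they have seen. The best worst-case errors in this class are $T^{-1/2}$ for Lipschitz convex functions and $T^{-2}$ for smooth convex functions (Nemirovski and Yudin, 1983; Nesterov, 2004). Adam adds entrywise squares (Kingma and Ba, 2014).

Zhang et al. (2025) proposed going further. Their optimizer HOME-3 keeps a moving average of cubed gradients. They announced a rate of $T^{-5/6}$ and asked which order of momentum is optimal.

Two obstacles stand in the way. First, if only the Euclidean distance to a minimizer is bounded, no method improves the classical exponents in high dimension. Entrywise powers can only exploit structure tied to the coordinates, such as an $\ell_1$ bound on the minimizer. Second, HOME-3 does not have the announced rate as a bound on the optimality gap. On $f(x)=2|x|$, started at $x>0$, the numerator of its update is $2-2^3<0$, and it moves away from the minimizer.

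The underlying idea is nevertheless correct: the order of momentum controls the exponent. With an $\ell_1$-bounded minimizer, we prove that the following rates are both attainable and unimprovable.

| Order | 1, 2 | 3, 4 | 5, 6 | $n,\ n+1$ ($n$ odd) |
|---|---|---|---|---|
| Lipschitz convex | $T^{-1/2}$ | $T^{-3/4}$ | $T^{-5/6}$ | $T^{-n/(n+1)}$ |
| Smooth convex | $T^{-2}$ | $T^{-5/2}$ | $T^{-8/3}$ | $T^{-(3n+1)/(n+1)}$ |

Every column permits unlimited memory and computation in choosing the coefficients. The differences between columns are due to the order alone.

**Contributions**:

*Third and Higher Powers Improve the Exponent* (**Theorems** 4.3 and 4.4): We give a deterministic method of each odd order that attains the rates above. Up to scaling, its third-order center is $M+(M^3-VM)/6$, where $M$ is a first momentum and $V$ is a second momentum.

*The Exponent of Every Order Is Exact* (**Theorems** 4.5 and 4.6): We prove matching lower bounds for all orders, all $\ell_p$ bounds with $1\le p\le2$, and all Hölder exponents. They hold even when the coefficients are chosen with full knowledge of the objective. **Corollary** 4.7 gives the optimal order.

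*Products Across Iterations Are Needed* (**Proposition** 4.8): Averaging powers of single gradients, as Adam and HOME-3 do, leaves the Lipschitz rate at $T^{-1/2}$, whatever the power. We also observe that no order improves the standard smooth nonconvex rate (**Proposition** 4.9).

**Related Work**: The closest results concern Guzmán's (2015) problem of optimizing over an $\ell_p$ ball when regularity is measured in another norm. For Euclidean regularity on the $\ell_1$ ball, unrestricted methods achieve $\widetilde O(T^{-1})$ in the Lipschitz case and $\widetilde O(T^{-3})$ in the smooth case (Bullins et al., 2026; Martínez-Rubio and Guzmán, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). The first three papers treat general pairs of norms. These works use minimax strategies or Steiner-type averages, with no bound on the order. Our lower bound shows that no bounded order can reach their $\ell_1$ rates. For $p>1$ and Euclidean regularity, our upper bound reaches their exponents at a fixed order, with no logarithmic loss. Unlike these papers, we treat only unconstrained problems.

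Warmuth and Vishwanathan (2005) and Cheng et al. (2019) separate linear from nonlinear methods on sparse problems. The $p$-norm algorithms of Grove et al. (2001) raise a sum of gradients to a power, with guarantees of order $T^{-1/2}$. To our knowledge, no fixed order was known to improve the classical exponents in our setting, and no order-dependent lower bound was known beyond the linear span.

Our method adds a penalty to the method of inscribed ellipsoids (Tarasov et al., 1988; Khachiyan and Todd, 1993). Its constraints resemble those of confidence-weighted learning (Crammer et al., 2008), and its coordinatewise variances are inspired by sparse Bayesian learning (Tipping, 2001). The acceleration step adapts the alternative between descent and a deep cut from Martínez-Rubio et al. (2026), which is related to linear coupling (Allen-Zhu and Orecchia, 2017). The local smoothing in our lower bounds follows Guzmán and Nemirovski (2015).

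## 2 Preliminaries: Definitions and Assumptions

### 2.1 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $x_1=0$. A query at $x_t$ returns $f(x_t)$ and an exact gradient or subgradient $g_t$. After $T$ queries the method outputs $x_{T+1}$.

We write $x(j)$ for the $j$th coordinate, $\|\cdot\|$ for the Euclidean norm, and $f^*$ for the minimum value. Products and powers of vectors are entrywise. The letters $c,C$ denote positive absolute constants.

### 2.2 Definitions

**Definition 2.1** (Momentum of Order $n$). A vector $x$ is a momentum of order $n$ of $g_1,\dots,g_t$ if there is a polynomial $P$ of degree at most $n$ such that
$$x(j)=P\big(g_1(j),\dots,g_t(j)\big)\qquad\text{for all } j. \tag{1}$$

Examples are a moving average of $g_s^n$ and the $n$th power of a moving average of $g_s$.

**Definition 2.2** (Method of Order $n$). A method has order $n$ if each $x_{t+1}$ is a momentum of order $n$ of $g_1,\dots,g_t$. The polynomial may be random and may depend on everything observed so far.

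**Definition 2.3** (Minimax Error). $\mathcal E_n(T)$ is the infimum, over methods of order $n$, of the worst-case expected value of $f(x_{T+1})-f^*$. The worst case is over all dimensions, all $f$ satisfying the two assumptions below, and all choices of subgradients.

### 2.3 Assumptions

Fix $L,R>0$, $\nu\in[0,1]$ and $p\in[1,2]$.

**Assumption 2.1** (Convexity and Hölder Gradient). The function $f$ is convex, and $\|g-g'\|\le L\|x-x'\|^\nu$ for all $g\in\partial f(x)$ and $g'\in\partial f(x')$, with $0^0=1$.

The case $\nu=1$ is $L$-smoothness. The case $\nu=0$ contains all $G$-Lipschitz convex functions, with $L=2G$.

**Assumption 2.2** (Bounded Minimizer). The function $f$ has a minimizer $x^*$ with $\|x^*\|_p\le R$.

## 3 Method: Inscribed-Ellipsoid Momentum (IEM-$n$)

Fix an odd $n$. The method keeps a list of cuts and places an ellipsoid inside the polyhedron they define. It trades the volume of the ellipsoid against a coordinatewise penalty $\chi$. Put
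$$\rho(w)=\Big(1+\frac{w}{2n}\Big)^{(n-1)/2},$$
and define $\chi:[0,\infty)\to[0,\infty)$ by
$$\chi(0)=0,\qquad \chi'(s)=\frac1{2\rho(w)}\quad\text{when}\quad s=\rho(w)+w\rho(w)^2,\quad w>-2. \tag{2}$$
Lemma A.1 shows that each $s\ge0$ determines one such $w$. For $z\in\mathbb R^d$ and $\Sigma\succ0$, let
$$J(z,\Sigma)=\sum_{j=1}^d\chi\big(z(j)^2+\Sigma_{jj}\big)-\tfrac12\log\det\Sigma. \tag{3}$$

Start from $(z_1,\Sigma_1)=(0,I)$. After receiving nonzero cut vectors $a_1,\dots,a_k$, let $(z_{k+1},\Sigma_{k+1})$ minimize $J$ subject to
$$\langle a_i,z-z_i\rangle+\sqrt{n\,a_i^\top\Sigma a_i}\le0,\qquad i=1,\dots,k. \tag{4}$$
This is a convex program in $(z,\Sigma^{1/2})$, and it always has a solution (Lemma A.2). For a scale $\eta>0$, the $k$th *center* is
$$\xi_k=\eta z_k/\sqrt n .$$

The basic method IEM-$n$ queries the centers and uses the returned subgradients as cuts. It outputs the best queried point, and stops early if a subgradient is zero. The accelerated version is Algorithm 1 in Appendix A.

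The penalty (2) has two properties that the analysis needs. It makes the optimality conditions polynomial. It is also just convex enough to pay for stretching an ellipsoid along the segment between two consecutive centers.

## 4 Theoretical Analyses

Sections 4.1 and 4.2 give the upper bounds. Section 4.3 gives the lower bound and the optimal order. Section 4.4 describes two cases where higher powers do not help. All proofs are in Appendix A.

### 4.1 Convex Case

**Lemma 4.1** (The Center Is a Momentum of Order $n$). There are $\lambda_i\ge0$ and a positive semidefinite $k\times k$ matrix $Q$ such that
$$z_{k+1}=M\Big(1+\frac{M^2-V}{2n}\Big)^{(n-1)/2},\qquad M=-\sum_{i\le k}\lambda_ia_i,\quad V=\sum_{i,i'\le k}Q_{ii'}\,a_ia_{i'}. \tag{5}$$

**Lemma 4.2** (Few Cuts Are Deep). Let $1+1/n\le p\le2$ and $x^*\in\mathbb R^d$. If $\langle a_i,\xi_i-x^*\rangle\ge\eta\|a_i\|$ for $i=1,\dots,k$, then
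$$k\le26\,n\,\big(\|x^*\|_p/\eta\big)^p .$$

**Theorem 4.3.** Let $n$ be odd and $1+1/n\le p\le2$. Let $f$ be convex and $G$-Lipschitz, and let Assumption 2.2 hold. Then IEM-$n$ with $\eta=R(27n/T)^{1/p}$ has order $n$ and satisfies
$$f(x_{T+1})-f^*\le GR\,(27n/T)^{1/p}.$$

In particular, if $\|x^*\|_1\le R$, or merely $\|x^*\|_{4/3}\le R$, then IEM-3 has error at most $27\,GR\,T^{-3/4}$ in every dimension.

### 4.2 Smooth Convex Case

**Theorem 4.4.** Let $n$ be odd and $1+1/n\le p\le2$. Under Assumptions 2.1 and 2.2, Algorithm 1 has order $n$, and for every $T$ its output satisfies
$$f(x_{T+1})-f^*\le Cn^2LR^{1+\nu}\,T^{-\nu-(1+\nu)/p}.$$

### 4.3 The Optimal Order

For any integer $n\ge1$, let $\bar n$ be the largest odd integer not exceeding $n$, and put
$$\theta=\min\Big\{\frac1p,\ \frac{\bar n}{\bar n+1}\Big\}. \tag{6}$$

**Theorem 4.5** (Lower Bound). For all $n,T\ge1$ there is a differentiable $f$ satisfying Assumptions 2.1 and 2.2, in dimension $O(nT)$, on which every run of every method of order $n$ has
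$$f(x_{T+1})-f^*\ge c\,n^{-2}LR^{1+\nu}\,T^{-\nu-(1+\nu)\theta}.$$
When $\nu=0$, this function is $L/2$-Lipschitz.

The idea is as follows. Suppose that the gradient history of one coordinate is about $\lambda$ times that of several others. A rule of degree $n$ can then make this coordinate only about $\lambda^n$ times as large as they are. Our function has one target coordinate with gradient scale $\varepsilon$, and many decoy coordinates with gradient scale about $1/T$. Reaching error of order $\varepsilon$ requires moving the target to $1$ while all decoys stay below $\varepsilon$. This forces $(\varepsilon T)^n\gtrsim1/\varepsilon$.

For odd $n$, the proof uses only that the rule $P$ in (1) is a polynomial of degree at most $n$ along each open ray from the origin. The bound therefore survives multiplying the terms of $P$ by signs of momenta or by scale-free ratios such as $M/\sqrt V$.

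**Theorem 4.6** (Exact Exponent of Every Order). For all $n,T\ge1$, $p\in[1,2]$ and $\nu\in[0,1]$,
$$\frac c{n^2}\ \le\ \frac{\mathcal E_n(T)}{LR^{1+\nu}\,T^{-\nu-(1+\nu)\theta}}\ \le\ Cn^2 .$$

**Corollary 4.7** (Optimal Order).

1. Let $1<p\le2$. A fixed order $n$ matches the best deterministic first-order method, up to a factor independent of $T$, if and only if $\bar n\ge1/(p-1)$.
2. Let $p=1$. Each odd order has a strictly better exponent than all lower orders. Orders $n(T)$ achieve error $LR^{1+\nu}T^{-1-2\nu}(\log T)^{O(1)}$ if and only if $n(T)=\Omega(\log T/\log\log T)$.

Thus three is the least optimal order exactly when $4/3\le p<2$.

### 4.4 Powers of Single Gradients and the Smooth Nonconvex Case

Formula (5) takes powers *after* averaging, so it multiplies gradients from different iterations. Adam and the HOME update take powers *before* averaging. For any power, their iterates have the form
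$$x_{t+1}(j)=\phi_{t,0}(m_j)+\sum_{s\le t}\phi_{t,s}(m_j)\,g_s(j),\qquad m_j=\big(|g_1(j)|,\dots,|g_t(j)|\big). \tag{7}$$
Zhang et al. (2025) reserve their coordinate randomization for nonsmooth nonconvex problems, so it plays no role here.

**Proposition 4.8.** For every $T$ there are a convex $G$-Lipschitz $f$ with $\|x^*\|_1\le R$ and a subgradient oracle on which every method of the form (7) has error at least $GR/\sqrt{2T+4}$. The functions $\phi_{t,s}$ may be arbitrary.

The last statement is a direct consequence of a construction of Carmon et al. (2020).

**Proposition 4.9.** For all $T,L,\Delta$ there is an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ on which every method of every order satisfies
$$\min_{t\le T+1}\|\nabla f(x_t)\|_\infty\ge c\sqrt{L\Delta/T}.$$

Gradient descent attains this rate.

## 5 Conclusion

When the minimizer is bounded in $\ell_p$, the order of momentum determines the convex convergence exponent through (6). Three is the first order that improves on linear momentum, and each further odd order helps until the order reaches $1/(p-1)$.

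These results concern the number of exact gradient queries. IEM-$n$ stores its cuts and solves a convex program exactly to choose its weights, and we report no experiments. We do not know how much of the gain survives with a constant number of momentum buffers or with stochastic gradients.

## A Appendix

**Algorithm 1: Accelerated IEM-$n$.** Set $u=0$ and query $f(u)$. For $N=2,4,8,\dots$, run the following stage. When the query budget ends, output $u$.

1. Set $\alpha=1/N$, $\eta=R(27n/N)^{1/p}$ and $\varepsilon_N=2L\eta^{1+\nu}N^{-\nu}$. Empty the list of cuts, so that the center is $\xi=0$.
2. Repeat $15N$ times:
   - Query a subgradient $g$ at $y=(1-\alpha)u+\alpha\xi$. If $g=0$, output $y$ and stop.
   - Query the value at $u^+=y-\alpha\eta\,g/\|g\|$.
   - If $f(u^+)\le f(u)-\alpha\varepsilon_N/2$, *accept*: set $u\leftarrow u^+$.
   - Otherwise *reject*: append $g$ to the cuts and update $\xi$ by (3)–(4).

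### A.1 The Penalty

In Sections A.1 and A.2, $n$ is odd and $r=1+1/n$.

**Lemma A.1.** Equation (2) defines an increasing, concave, continuously differentiable function with $\chi'(1)=1/2$. Moreover:

(a) $\omega(y)=\chi(y^{2/r})$ is increasing and convex.

(b) $\chi(s)\le2(2n)^{1-p/2}s^{p/2}$ for every $p\in[r,2]$.

***Proof.*** For $n=1$ we have $\chi(s)=s/2$, and all claims are immediate. Let $n\ge3$. On $[-2,\infty)$ the function $\rho$ is increasing, and
$$\rho\ge(1-1/n)^{(n-1)/2}\ge e^{-1/2}>1/2 .$$
Define $\kappa$ as follows and differentiate:
$$\kappa(w)=\frac{w+1/\rho(w)}{w+2n},\qquad \kappa'(w)=\frac{2n-\frac{n+1}{2\rho(w)}}{(w+2n)^2}>0. \tag{A1}$$
We have $\kappa\le1$ and $\kappa(-2)<0<\kappa(0)$. Thus $\kappa$ has a unique zero $w_0\in(-2,0)$. Also
$$s=\rho+w\rho^2=2n\Big(1+\frac w{2n}\Big)^n\kappa(w).$$
Hence $s<0$ for $w<w_0$, and $w\mapsto s$ is an increasing homeomorphism from $[w_0,\infty)$ onto $[0,\infty)$. So $\chi'$ is well defined, continuous, positive and decreasing. The value $w=0$ gives $\chi'(1)=1/2$.

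Solving the last display for $1+w/(2n)$ gives, for $s>0$,
$$\chi'(s)=\tfrac12\big(2n\kappa/s\big)^{1-r/2}. \tag{A2}$$
With $s=y^{2/r}$, it follows that $\omega'(y)=\frac1r(2n\kappa)^{1-r/2}$. This increases with $y$, which proves (a).

Finally, $\chi'(s)\le\min\{1,(2n/s)^{1-r/2}\}\le(2n/s)^{1-p/2}$. Integration gives (b). ∎

**Lemma A.2.** The pair $(0,I)$ minimizes $J$ without constraints. Each program (3)–(4) is convex in $(z,\Sigma^{1/2})$ and has a minimizer.

***Proof.*** Put $s_j=z(j)^2+\Sigma_{jj}$. Hadamard's determinant inequality gives
$$J(z,\Sigma)\ge\sum_j\big(\chi(s_j)-\tfrac12\log s_j\big).$$
The function $s\chi'(s)=\frac r2s^{r/2}\omega'(s^{r/2})$ increases to infinity and equals $1/2$ at $s=1$. Each summand is therefore minimized at $s_j=1$ and tends to infinity with $s_j$. This proves the first claim.

It also shows that $z$ and $\Sigma$ are bounded on every sublevel set of $J$. Since $\chi\ge0$, the determinant of $\Sigma$ is bounded away from zero there. Thus the sublevel sets are compact subsets of $\{\Sigma\succ0\}$.

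By induction, $z_k$ is an interior point of the polyhedron $\{z:\langle a_i,z-z_i\rangle\le0,\ i<k\}$. The $k$th cut passes through $z_k$, so the new polyhedron has an interior point. That point satisfies (4) with a small $\Sigma$. Hence a minimizer exists.

With $B=\Sigma^{1/2}$, the objective is $\sum_j\omega(\|(z(j),Be_j)\|^r)-\log\det B$. The constraints are $\langle a_i,z-z_i\rangle+\sqrt n\|Ba_i\|\le0$. All of these functions are convex. ∎

### A.2 Proofs of the Upper Bounds

***Proof of Lemma 4.1.*** The objective and constraints are continuously differentiable in $(z,\Sigma)$ on $\{\Sigma\succ0\}$. Every constraint has a strictly negative derivative in the direction $(0,-\Sigma)$. The Karush–Kuhn–Tucker conditions therefore hold at the minimizer, with multipliers $\lambda_i\ge0$.

Let $w_j$ correspond to $s_j=z(j)^2+\Sigma_{jj}$ through (2). Put $\rho_j=\rho(w_j)$ and $D=\operatorname{diag}(\rho_j)$. Stationarity in $z$ and in $\Sigma$ reads
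$$z=DM,\qquad \Sigma^{-1}=D^{-1}+\sum_i\frac{\sqrt n\,\lambda_i}{\sqrt{a_i^\top\Sigma a_i}}\,a_ia_i^\top=D^{-1}+WW^\top, \tag{A3}$$
where the $i$th column of $W$ is a multiple of $a_i$. The Woodbury identity gives
$$\Sigma_{jj}=\rho_j-\rho_j^2V(j),\qquad V(j)=\big[W(I+W^\top DW)^{-1}W^\top\big]_{jj}.$$
This $V$ has the form stated in (5). Consequently
$$s_j=\rho_j+\rho_j^2\big(M(j)^2-V(j)\big).$$
By (2) we also have $s_j=\rho_j+\rho_j^2w_j$. Hence $w_j=M(j)^2-V(j)$, and $z(j)=M(j)\rho(w_j)$ is (5). ∎

***Proof of Lemma 4.2.*** We first show that every cut raises the optimal value by at least $\log(9/8)$.

Let $(z,\Sigma)$ and $(z',\Sigma')$ be the minimizers before and after a cut $a$, with values $J_0$ and $J_1$. Both satisfy all the earlier constraints. Put
$$\bar z=\frac{z+z'}2,\qquad \delta=\frac{z'-z}2,\qquad \sigma(v)=\sqrt{v^\top\Sigma v},\qquad \sigma'(v)=\sqrt{v^\top\Sigma'v},$$
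and let $s_j=z(j)^2+\Sigma_{jj}$ and $s_j'=z'(j)^2+\Sigma'_{jj}$. Diagonalize the two matrices simultaneously as $\Sigma=AA^\top$ and $\Sigma'=A\Lambda^2A^\top$, with $\Lambda$ diagonal and positive.

We use the power mean
$$m(s,s')=\Big(\frac{s^{r/2}+s'^{\,r/2}}2\Big)^{2/r}.$$
Because $1/2\le r/2\le1$, it is concave and homogeneous, hence superadditive. It also satisfies $m(s,s')\ge(\sqrt s+\sqrt{s'})^2/4\ge\sqrt{ss'}$. By Lemma A.1(a),
$$\chi\big(m(s,s')\big)\le\tfrac12\big(\chi(s)+\chi(s')\big). \tag{A4}$$
The two-point inequality of Bonami (1970) and Beckner (1975) states that for real $x,y$ and $1\le r\le2$,
$$x^2+(r-1)y^2\le m\big((x-y)^2,(x+y)^2\big). \tag{A5}$$

*Case 1: $\sigma'(a)\ge\sigma(a)/2$.* Let $\Gamma=A\Lambda A^\top$. Then $\det\Gamma=\sqrt{\det\Sigma\det\Sigma'}$, and Cauchy–Schwarz gives $v^\top\Gamma v\le\sigma(v)\sigma'(v)$ for all $v$. Consider the stretched matrix
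$$\widetilde\Sigma=\Gamma+\delta\delta^\top/n .$$

We check that $(\bar z,\widetilde\Sigma)$ satisfies each earlier constraint. Put $\ell=\langle a_i,z_i-z\rangle\ge\sqrt n\,\sigma(a_i)$ and $\ell'=\langle a_i,z_i-z'\rangle\ge\sqrt n\,\sigma'(a_i)$. Then $\langle a_i,z_i-\bar z\rangle=(\ell+\ell')/2\ge0$, and
$$\Big(\frac{\ell+\ell'}2\Big)^2=\ell\ell'+\langle a_i,\delta\rangle^2\ge n\,a_i^\top\widetilde\Sigma a_i .$$

Next we bound its penalty. Since $r-1=1/n$, inequality (A5) and superadditivity give
$$\bar z(j)^2+\widetilde\Sigma_{jj}\le m\big(z(j)^2,z'(j)^2\big)+m\big(\Sigma_{jj},\Sigma'_{jj}\big)\le m(s_j,s_j').$$
Optimality of $(z,\Sigma)$, inequality (A4) and the rank-one determinant formula now yield
$$J_0\le J(\bar z,\widetilde\Sigma)\le\frac{J_0+J_1}2-\frac12\log\Big(1+\frac{\delta^\top\Gamma^{-1}\delta}n\Big). \tag{A6}$$
The new constraint implies $2|\langle a,\delta\rangle|\ge\sqrt n\,\sigma'(a)$. Therefore
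$$\frac{\delta^\top\Gamma^{-1}\delta}n\ge\frac{\langle a,\delta\rangle^2}{n\,a^\top\Gamma a}\ge\frac{\sigma'(a)}{4\sigma(a)}\ge\frac18 ,$$
and (A6) gives $J_1-J_0\ge\log(9/8)$.

*Case 2: $\sigma'(a)<\sigma(a)/2$.* Then some diagonal entry of $\Lambda$ is below $1/2$. Let
$$\overline\Sigma=A\Big(\frac{I+\Lambda}2\Big)^2A^\top .$$
The triangle inequality gives $\sqrt{v^\top\overline\Sigma v}\le(\sigma(v)+\sigma'(v))/2$ for all $v$. Hence $(\bar z,\overline\Sigma)$ satisfies the earlier constraints, and
$$\bar z(j)^2+\overline\Sigma_{jj}\le\Big(\sqrt{s_j}+\sqrt{s_j'}\Big)^2\big/4\le m(s_j,s_j').$$
As before,
$$J_0\le J(\bar z,\overline\Sigma)\le\frac{J_0+J_1}2-\frac12\sum_j\log\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}}. \tag{A7}$$
Every logarithm is nonnegative, and one is at least $\log(9/8)$. Again $J_1-J_0\ge\log(9/8)$.

*Counting the cuts.* Put $z^*=\sqrt n\,x^*/\eta$. The hypothesis says that $(z^*,I)$ satisfies all $k$ constraints. We use $\log(9/8)>1/9$, then concavity of $\chi$ with $\chi(0)=0$, then Lemma A.1(b):
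$$\frac k9\le J(z^*,I)-J(0,I)\le\sum_j\chi\big(z^*(j)^2\big)\le2^{2-p/2}\,n\,\Big(\frac{\|x^*\|_p}\eta\Big)^p .$$
Since $9\cdot2^{3/2}<26$, the lemma follows. ∎

***Proof of Theorem 4.3.*** The method has order $n$ by Lemma 4.1. A zero subgradient identifies a minimizer, so suppose that none occurs. Since $26n(R/\eta)^p<T$, Lemma 4.2 gives some $t\le T$ with $\langle g_t,\xi_t-x^*\rangle<\eta\|g_t\|$. By convexity, $f(\xi_t)-f^*\le\eta G$. ∎

***Proof of Theorem 4.4.*** Every query and the output are linear combinations of centers and observed subgradients. Thus the method has order $n$. We may again suppose that it does not stop at a zero subgradient.

We show by induction that $f(u)-f^*\le\varepsilon_N$ after stage $N$. Extend the formula for $\varepsilon_N$ to $N=1$. Since $0\in\partial f(x^*)$ and $\|x^*\|\le R$,
$$f(0)-f^*\le\|g_1\|\,\|x^*\|\le LR^{1+\nu}\le\varepsilon_1 .$$
Also $\varepsilon_{N/2}=2^{\nu+(1+\nu)/p}\varepsilon_N\le8\varepsilon_N$. So stage $N$ starts with a gap of at most $8\varepsilon_N$.

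Suppose that it ends with a gap above $\varepsilon_N$. The value $f(u)$ never increases, so the gap exceeds $\varepsilon_N$ throughout the stage. Each acceptance lowers it by at least $\varepsilon_N/(2N)$. Hence there are fewer than $14N$ acceptances.

In every round, convexity and Assumption 2.1 give
$$f(y)\le(1-\alpha)f(u)+\alpha f^*+\alpha\langle g,\xi-x^*\rangle,$$
$$f(u^+)\le f(y)-\alpha\eta\|g\|+L(\alpha\eta)^{1+\nu}.$$
The last term equals $\alpha\varepsilon_N/2$. Adding the two inequalities and using $f(u)-f^*>\varepsilon_N$, we obtain
$$f(u^+)-f(u)\le-\frac{\alpha\varepsilon_N}2+\alpha\big(\langle g,\xi-x^*\rangle-\eta\|g\|\big). \tag{A8}$$
Every rejection therefore has $\langle g,\xi-x^*\rangle\ge\eta\|g\|$. By Lemma 4.2, there are at most $26n(R/\eta)^p<N$ rejections. The stage then has fewer than $15N$ rounds, which is a contradiction.

Completing all stages up to $N$ takes at most $60N$ queries. If $N$ is the last completed stage, with $N=1$ when there is none, then $N>T/120$. The error is at most
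$$\varepsilon_N=2LR^{1+\nu}(27n)^{(1+\nu)/p}N^{-\nu-(1+\nu)/p},$$
which gives the claim. ∎

### A.3 Proofs of the Lower Bounds

We use two devices.

*Doubling.* Given $f_0$, put $F(x,x')=f_0((x-x')/2)$. Its gradients are $(g/2,-g/2)$, where $g$ is the corresponding gradient of $f_0$. Suppose that an iterate for $F$ is formed by a rule $P$ as in (1). Then $(x-x')/2$ is formed from the gradients of $f_0$ by the rule
$$v\mapsto\tfrac12\big(P(v/2)-P(-v/2)\big).$$
This rule is odd. In particular, it vanishes at $0$, and it has degree at most $\bar n$ when $P$ has degree at most $n$. It therefore suffices to defeat such rules on $f_0$.

Doubling does not increase the bound on the gradient or its Lipschitz constant. A minimizer $x^*$ becomes $(x^*,-x^*)$.

*Smoothing.* Let $h$ be a maximum of finitely many affine pieces with slopes of norm at most one. Its Moreau envelope is
$$h_\mu(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$
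It is convex and satisfies $\max\{\inf h,\ h-\mu/2\}\le h_\mu\le h$. Its gradient is $1/\mu$-Lipschitz.

The minimizing $y$ satisfies $\nabla h_\mu(x)=(x-y)/\mu\in\partial h(y)$, so $\|\nabla h_\mu\|\le1$ and $\|x-y\|\le\mu$. Call a piece *hidden at $x$* if its value at $x$ is below $h(x)-2\mu$. A hidden piece is inactive on the ball of radius $\mu$ around $x$. It therefore affects neither $h_\mu(x)$ nor $\nabla h_\mu(x)$, and this gradient is a convex combination of the slopes of the other pieces.

***Proof of Theorem 4.5.*** By doubling, we may assume that $n$ is odd and that all rules vanish at $0$. Put
$$N=T+1,\qquad \varepsilon=\max\big\{N^{-1/p},\ (44nN)^{-n/(n+1)}\big\},\qquad \gamma=\frac\varepsilon{16N},\qquad \mu=\frac\gamma4 .$$
We construct a convex $f_0$ with the following properties.

- Its gradient has norm at most $2$ and is $2/\mu$-Lipschitz.
- Its minimum is $0$, attained at a point of $\ell_p$ norm one.
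- Every admissible run ends with $f_0(x_N)\ge\varepsilon/8$.

These properties suffice. Let $F$ be the doubled function. Its gradient satisfies $\|\nabla F(X)-\nabla F(Y)\|\le4(\|X-Y\|/\mu)^\nu$, and it has a minimizer of $\ell_p$ norm at most $2$. Hence
$$f(X)=\tfrac L4\,\mu^\nu(R/2)^{1+\nu}F(2X/R)$$
satisfies both assumptions, and it is $L/2$-Lipschitz when $\nu=0$. Rescaling preserves the order. The error on $f$ is thus at least
$$2^{-13}LR^{1+\nu}\varepsilon^{1+\nu}N^{-\nu}. \tag{A9}$$
Since $\varepsilon\ge N^{-\theta}/(44n)$, this is the claimed bound.

*Case 1: $\varepsilon=N^{-1/p}$.* We use the classical chain. Let $f_0=h_\mu$, where
$$h(x)=\max\Big\{0,\ \max_{i\le N}\big(\varepsilon-x(i)-i\gamma\big)\Big\}.$$
The point $(\varepsilon,\dots,\varepsilon)$ is a minimizer of $\ell_p$ norm one.

Suppose that $g_1,\dots,g_{t-1}$ vanish on the coordinates $i\ge t$. Then so does $x_t$. The pieces with $i>t$ lie at least $\gamma>2\mu$ below piece $t$, so they are hidden, and $g_t$ vanishes on $i>t$. By induction $x_N(N)=0$. Hence $f_0(x_N)\ge\varepsilon-N\gamma-\mu/2\ge\varepsilon/8$.

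*Case 2: $\varepsilon=(44nN)^{-n/(n+1)}$.* Now $1/N\le\varepsilon\le1/2$. There is one target coordinate $0$, and there are decoy coordinates $(l,i)$ for $1\le l\le n+1$ and $1\le i\le N$. Define a vector $b$ by
$$b(0)=\varepsilon,\qquad b(l,i)=l\tau,\qquad \tau=\frac1{2(n+1)^2N}.$$
The decoy entries sum to at most $1/2$, so $\|b\|\le1$. Let $H(s)=|s|$ and
$$h(x)=\max\Big\{0,\ \max_{l,i}\big(|x(l,i)|-i\gamma\big)\Big\},\qquad f_0(x)=h_\mu(x)+H_\mu\big(\langle b,x\rangle-\varepsilon\big). \tag{A10}$$
The required gradient bounds hold. Also $f_0\ge0$, and $f_0$ vanishes at the unit vector of the target coordinate.

The gradients have the form $g_t=\nabla h_\mu(x_t)+\beta_tb$ with scalars $\beta_t$. We claim that $\nabla h_\mu(x_t)$ is supported on the decoys $(l,i)$ with $i\le t$.

Assume this for all earlier times. For $i\ge t$, the history of the decoy $(l,i)$ is then $l\tau(\beta_1,\dots,\beta_{t-1})$, which does not depend on $i$. Thus $x_t(l,i)=x_t(l,t)$ for all $i\ge t$. The pieces with $i>t$ lie at least $\gamma$ below $|x_t(l,t)|-t\gamma$, so they are hidden. This proves the claim.

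Let $P$ be the rule that produces the output $x=x_N$, and put $\pi(\lambda)=P(\lambda\beta_1,\dots,\lambda\beta_T)$. For $\lambda>0$ this is a polynomial of degree at most $n$. By the claim,
$$x(0)=\pi(\varepsilon),\qquad x(l,N)=\pi(l\tau)\quad(1\le l\le n+1).$$
Let $Z=\max_{l,i}|x(l,i)|$. We apply Lagrange interpolation at the nodes $\tau,\dots,(n+1)\tau$, all of which lie in $(0,\varepsilon]$:
$$|x(0)|\le Z\sum_{k=0}^n\frac{(\varepsilon/\tau)^n}{k!\,(n-k)!}=Z\,\frac{(2\varepsilon/\tau)^n}{n!}\le Z\Big(\frac{2e\varepsilon}{n\tau}\Big)^n\le Z\,(44nN\varepsilon)^n=\frac Z\varepsilon. \tag{A11}$$

On the other hand, $h(x)\ge Z-N\gamma$ and $|\langle b,x\rangle-\varepsilon|\ge\varepsilon|x(0)-1|-Z/2$. Hence
$$f_0(x)\ge\frac Z2+\varepsilon|x(0)-1|-N\gamma-\mu .$$
By (A11), $Z\ge\varepsilon|x(0)|$, so the first two terms sum to at least $\varepsilon/2$. Since $N\gamma+\mu\le\varepsilon/8$, we conclude that $f_0(x)\ge\varepsilon/8$. ∎

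***Proof of Theorem 4.6.*** The lower bound is Theorem 4.5. For the upper bound, put $p'=1/\theta=\max\{p,\ 1+1/\bar n\}$. Then $\|x^*\|_{p'}\le R$, and Theorem 4.4 applies with order $\bar n$ and exponent $p'$. ∎

***Proof of Corollary 4.7.*** Every deterministic first-order method has worst-case error at least $cLR^{1+\nu}T^{-\nu-(1+\nu)/p}$. This is the standard resisting-oracle bound (Guzmán and Nemirovski, 2015; Guzmán, 2015), and we recall the argument.

Use the parameters of Case 1 above in $\mathbb R^N$. When the method produces $x_t$, choose an unused index $j_t$ that maximizes $|x_t(j)|$. Choose $\zeta_t\in\{\pm1\}$ with $\zeta_tx_t(j_t)=|x_t(j_t)|$, and take $\varepsilon+\zeta_tx(j_t)-t\gamma$ as piece $t$. All later pieces are hidden at $x_t$, so the answers are consistent with the final function. The output has value at least $\varepsilon/8$. The point $-\varepsilon\sum_t\zeta_te_{j_t}$ has value zero and $\ell_p$ norm one. Rescaling gives (A9).

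By Theorem 4.6, order $n$ attains this bound up to a constant exactly when $\theta=1/p$. This condition is $\bar n\ge1/(p-1)$, which proves part 1.

For $p=1$, Theorem 4.6 shows that $\mathcal E_n(T)/(LR^{1+\nu}T^{-1-2\nu})$ is within a factor $O(n^2)$ of $T^{(1+\nu)/(\bar n+1)}$. For $n\le\log T$, this is polylogarithmic exactly when $n=\Omega(\log T/\log\log T)$. Larger orders are covered because $\mathcal E_n(T)$ is nonincreasing in $n$. ∎

***Proof of Proposition 4.8.*** We use a Hadamard matrix, as do Warmuth and Vishwanathan (2005). Let $d$ be the power of two with $T+2\le d<2T+4$. Let $v_0,\dots,v_{d-1}$ be the orthonormal rows of the normalized Sylvester matrix. All entries are $\pm d^{-1/2}$, the row $v_0$ is constant, and every first entry is positive. Put
$$f(x)=G\max\Big\{0,\ \max_{1\le i\le T+1}\big(\langle v_i,x\rangle+R/\sqrt d\big)\Big\}.$$
Then $f(-Re_1)=0$. Where $f>0$, the oracle returns $Gv_i$ for the least maximizing index $i$.

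We show by induction that $x_t\in\operatorname{span}(v_0,\dots,v_{t-1})$. If this holds, all pieces with $i\ge t$ equal $R/\sqrt d$ at $x_t$. So $f(x_t)\ge GR/\sqrt d$, and the returned index is at most $t$. All gradient entries so far have the same absolute value, so $m_j$ in (7) does not depend on $j$. Hence $x_{t+1}\in\operatorname{span}(v_0,\dots,v_t)$. The bound at $t=T+1$ is the claim. ∎

***Proof of Proposition 4.9.*** Let $N=T+1$. Carmon et al. (2020) construct a function $f_0:\mathbb R^N\to\mathbb R$ with the following properties; see also Arjevani et al. (2023, Lemma 2).

- Its gradient is $152$-Lipschitz, and $f_0(0)-\inf f_0\le12N$.
- If $x$ vanishes on the coordinates $i\ge t$, then $\nabla f_0(x)$ vanishes on $i>t$.
- If $x(N)=0$, then $\|\nabla f_0(x)\|_\infty>1$.

Let $F$ be the doubled function. The induced rules vanish at $0$, so the first $N$ induced iterates all have last coordinate zero. Thus $\|\nabla F\|_\infty>1/2$ at each of the first $N$ iterates. The function $f(X)=\frac\Delta{12N}F(\beta X)$ with $\beta^2=12NL/(152\Delta)$ has the stated properties. ∎
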